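\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\def\Zset{\mathbb{Z}}
\def\Rset{\mathbb{R}}
\def\Prob{\mathbb{P}}

\begin{document}

\title{The number of Gaussian autoregressive fields needed to reproduce an aggregated isotropic field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aggregating infinitely many isotropic four nearest neighbors autoregressive fields on $\Zset^2$, whose coefficient has a density behaving like $(\frac14-\theta)^\alpha$ near $\frac14$ with $\alpha>0$, gives a Gaussian field $Z$. This note determines how many such fields are needed to reproduce $Z$ in total variation on an $n\times n$ window, when their coefficients and weights are free and their noises are independent and Gaussian. There is a sharp threshold at $(\ln n)^2/(2\pi^2)$ under long memory ($\alpha\le1$), and at $2\alpha-1$ times fewer under short memory. For $0<\alpha<1$ and under a H\"older condition on the density, the order $(\ln n)^2$ is also necessary for general Gaussian ARMA fields.
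\end{abstract}

\section{Introduction}

Since \cite{robinson} and \cite{granger}, long memory has been explained as the effect of summing many autoregressive units. On $\Zset^2$, \cite{lav}, correcting \cite{azo}, aggregates $N$ isotropic four nearest neighbors models whose coefficient has density $\Phi(\theta)(\frac14-\theta)^\alpha$. As $N\to\infty$, the limit $Z$ has long memory if $0<\alpha\le1$ and short memory if $\alpha>1$. Its scaling limits are found in \cite{ps}, and the recovery of the law of the coefficient is considered in \cite{lt}. See \cite{survey} for a survey.

A field is only observed on a finite window, so one may ask how far the requirement $N\to\infty$ can be weakened. The closest results concern fast simulation and inference. \cite{sorbye} find numerically that a few weighted AR(1) series mimic fractional Gaussian noise well. Errors of order $e^{-c\sqrt N}$ with $N$ components are proved by \cite{bb} for fractional Volterra processes, and by \cite{bk} and \cite{bsx} for Mat\'ern fields. These are upper bounds on mean square or covariance errors. We know of no earlier result giving the number of components below which a statistical test detects the approximation.

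We prove that, on an $n\times n$ window and for sums of independent Gaussian isotropic components, this number is equivalent to
\begin{equation}\label{Nstar}
N^*(n)=\frac{(\ln n)^2}{2\pi^2\kappa},\qquad \kappa=\max(1,2\alpha-1).
\end{equation}
With slightly more components, the total variation distance to $Z$ can tend to $0$. With slightly fewer, one test separates $Z$ from all the sums at once. Thus the threshold is the same in the whole long memory range, and it starts to decrease exactly where short memory begins. We also find the limiting distribution of the optimal coefficients. Finally, for $0<\alpha<1$ and $\Phi$ H\"older at $\frac14$, we show that other bounded neighborhoods and correlated Gaussian noises save at most a constant factor.

The constant in \eqref{Nstar} has a classical counterpart. After \cite{newman} and \cite{ganelius}, \cite{stahl} showed that the error of best uniform rational approximation of degree $N$ to a fractional power $x^s$ on $[0,1]$ is asymptotically proportional to $e^{-2\pi\sqrt{sN}}$. Equating this to $1/n$ with $s=\kappa/2$ gives \eqref{Nstar}. However, our sharp lower bound does not follow from rational approximation: for some admissible $\Phi$, general rational spectral densities do much better (Remark \ref{rough}). It rests on the positivity of the variances of the components.

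Section \ref{setting} describes the model and relates total variation to spectral densities. The main results are in section \ref{main}, and the technical proofs are in the appendix.

\section{Aggregating finitely many autoregressive fields}\label{setting}

For $|\theta|<\frac14$ and an i.i.d.\ standard Gaussian noise $\varepsilon$, consider the stationary $L^2$ solution of
\begin{equation}\label{ar}
X_{i,j}-\theta(X_{i-1,j}+X_{i+1,j}+X_{i,j-1}+X_{i,j+1})=\varepsilon_{i,j}.
\end{equation}
We write $\langle h\rangle=(2\pi)^{-2}\int_{[-\pi,\pi]^2}h(\lambda)d\lambda$ and take spectral densities with respect to this normalized measure. With $a=4\theta$, the spectral density of $X$ is
\[
k_a(x)=(1-a+ax)^{-2},\qquad\text{where } x=x(\lambda)=\sin^2(\lambda_1/2)+\sin^2(\lambda_2/2).
\]
Note that $x$ is comparable to $|\lambda|^2$. A \emph{sum of $N$ components} is a field
\begin{equation}\label{sum}
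Y=\sum_{j=1}^N w_jX^{(j)},
\end{equation}
where the $X^{(j)}$ solve \eqref{ar} with independent noises and coefficients $\theta_j=a_j/4\in\,]-\frac14,\frac14[$, and the $w_j$ are real. Unless stated otherwise, the $\theta_j$ and $w_j$ are deterministic. Then $Y$ is Gaussian with spectral density $g=\sum_j w_j^2k_{a_j}$. Jensen's inequality gives $\langle k_a\rangle\ge1$, hence $\sum_j w_j^2\le\langle g\rangle$.

Throughout, as in \cite{lav}, $\Phi(\theta)(\frac14-\theta)^\alpha$ is a probability density on $[0,\frac14]$, where $\alpha>0$ and $\Phi$ is bounded, continuous at $\frac14$, with $\Phi(\frac14)\ne0$. Let $\mu$ be the corresponding law of $a=4\theta$. The aggregated field $Z$ is the centered Gaussian field with spectral density $f=\int k_a\,\mu(da)$. Putting $t=(1-a)/a$ for $a\ge\frac12$, we get
\begin{equation}\label{f}
f=\int_0^{1/2}k_a(x)\,\mu(da)+\int_0^1\frac{\rho(t)\,dt}{(x+t)^2},\qquad
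\rho(t)=4^{-\alpha-1}\,\Phi\Big(\frac1{4+4t}\Big)\Big(\frac t{1+t}\Big)^\alpha .
\end{equation}
The ratio $\rho(t)/t^\alpha$ is bounded and tends to some $c_0>0$ as $t\to0$. Set $\beta=\max(1-\alpha,0)$, so that $0\le\beta<1$ and $\kappa=2\alpha+2\beta-1$. From \eqref{f},
\begin{equation}\label{fbounds}
c\,x^{-\beta}\le f\le C\,x^{-\beta}\ln(4/x).
\end{equation}
Here and below, $c$ and $C$ are positive constants independent of $n$. We write $\ell=\ln n$, and call a quantity \emph{negligible} if it is $O(n^{-p})$ for every $p$.

Let $\Lambda_n=\{1,\dots,n\}^2$, and let $d_n(Y,Z)\in[0,1]$ be the total variation distance between the laws of the restrictions of $Y$ and $Z$ to $\Lambda_n$. For $E\subset\Rset^{\Lambda_n}$, the event $\{Y\in E\}$ refers to this restriction. The first lemma below says which spectral errors are invisible, and the second which ones can be detected. All lemmas are proved in the appendix.

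\begin{lem}\label{tv}
If $Y$ is a centered stationary Gaussian field with spectral density $g$, then $d_n(Y,Z)\le C\|g-f\|_n$, where
\[
\|h\|_n^2=n^2\big\langle h^2\,x^\beta(x^\beta+n^{-2\beta})\big\rangle .
\]
\end{lem}

\begin{lem}\label{test}
Fix $0<\eta<\frac1{10}$ and constants $(C_p)_{p\ge1}$. For large $n$, let $\mathcal F_n$ be a family of at most $n^\eta$ real, even, smooth functions on the torus. Assume that each $\phi\in\mathcal F_n$
\begin{itemize}
\item satisfies $|\phi|\le1$ and has its partial derivatives of order $p$ bounded by $C_pn^{(1-\eta)p}$,
\item is supported in $\{n^{-\eta}T\le x\le n^\eta T\}$ for some $T=T_\phi\in[n^{-2+3\eta},n^{-2\eta}]$.
\end{itemize}
Then there are Borel sets $E_n$ with $\Prob(Z\in E_n)\to1$ and the following property. For large $n$, if $Y$ is any centered stationary Gaussian field with spectral density $g$ and $\Prob(Y\in E_n)\ge n^{-\eta/3}$, then
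\begin{equation}\label{close}
\langle g\rangle\le n\qquad\text{and}\qquad |\langle\phi\,(g-f)\rangle|\le n^{-1+4\eta}\,T_\phi^{1/2-\beta}\quad\text{for all }\phi\in\mathcal F_n.
\end{equation}
\end{lem}

\section{Isotropic aggregated fields as finite sums}\label{main}

The construction replaces $\rho(t)dt$ in \eqref{f} by a discrete measure. As in \cite{bb}, we use Gaussian quadrature on geometrically spaced intervals. To reach the optimal constant, the rule is made exact for trigonometric polynomials in $\ln t$.

\begin{lem}\label{quad}
For every $\eta\in\,]0,1[$ there exist $K\ge1$ and $C$ such that the following holds. For any $T>0$, any finite positive measure $\nu$ on $I=[Te^{-K},T]$ and any $m\ge1$, there is a positive measure $\nu_m$ carried by at most $m$ points of $I$ such that, for all $x\ge0$,
\[
\Big|\int\frac{(\nu-\nu_m)(dt)}{(x+t)^2}\Big|\le C\,e^{-2\pi^2(1-\eta)m/K}\,\frac{\nu(I)}{(x+T)^2}.
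\]
\end{lem}

Conversely, a sum that resembles $Z$ cannot leave any large gap between its coefficients. For a component with $a_j\ge\frac12$, put $u_j=\ln\big(a_j/(1-a_j)\big)$.

\begin{lem}\label{gap}
Fix $0<\eta<\frac1{10}$. Let $\mathcal U_n$ be the set of multiples of $\ell^{-2}$ in $[2\eta\ell,\,2(1-6\eta)\ell/\kappa]$, and let
\[
\Omega(u)=\frac1\pi\Big((1-5\eta)\ell-\frac{\kappa u}2\Big).
\]
There are Borel sets $E_n$ with $\Prob(Z\in E_n)\to1$ and the following property. For large $n$, if a sum \eqref{sum} satisfies $\Prob(Y\in E_n)\ge n^{-\eta/3}$, then for each $u\in\mathcal U_n$ it has a component with $a_j\ge\frac12$ and
\[
|u_j-u|<\frac{(1+\eta)\pi}{\Omega(u)}.
\]
\end{lem}

These two lemmas lead to the same number of components.

\begin{theo}\label{th1}
Let $Z$ be the aggregated field of section \ref{setting}, and let $N^*(n)$ be given by \eqref{Nstar}.
\begin{itemize}
\item[(i)] There are sums $Y_n$ of $(1+o(1))N^*(n)$ components such that $d_n(Y_n,Z)\to0$.
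\item[(ii)] For every $\delta>0$ there are Borel sets $E_n$ such that $\Prob(Z\in E_n)\to1$, while $\Prob(Y\in E_n)\to0$ uniformly over the sums $Y$ of at most $(1-\delta)N^*(n)$ components. In particular $d_n(Y,Z)\to1$ uniformly. This remains true if $(\theta_j,w_j)_j$ is random, with any joint law, and independent of the noises.
\item[(iii)] Let $Y_n$ be sums of $(1+o(1))N^*(n)$ components with $\limsup d_n(Y_n,Z)<1$. Then the empirical distribution of the numbers $-\ln(1-4\theta_j)/\ln n$ converges weakly to the triangular law with density $\kappa(1-\kappa s/2)$ on $[0,2/\kappa]$.
\end{itemize}
\end{theo}

\begin{proof}
(i) We recall Gaussian quadrature: a finite positive measure on a compact interval has the same moments of order at most $2m-1$ as a positive measure carried by at most $m$ points of the interval. Apply it to $\mu$ on $[0,\frac12]$ with $m=\lceil2\ell\rceil$. Since $k_a(x)=\sum_{p\ge0}(p+1)a^p(1-x)^p$ and $|1-x|\le1$, the first integral in \eqref{f} changes by $O(m4^{-m})=O(n^{-2})$, uniformly in $x$. The norm $\|\cdot\|_n$ of this error tends to $0$.

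For the second integral, fix $\eta$ and take $K$ from Lemma \ref{quad}. For $i\ge0$, let $T_i=e^{-iK}$, $I_i=[T_{i+1},T_i]$ and $r_i=n^2T_i^\kappa$. Then $\int_{I_i}\rho\le CT_i^{\alpha+1}$. Since $\langle x^s(x+T)^{-4}\rangle\le CT^{s-3}$ for $0\le s\le2$, and $\kappa=1$ whenever $\beta>0$,
\begin{equation}\label{block}
\big\|T_i^{\alpha+1}(x+T_i)^{-2}\big\|_n\le C\big(r_i^{1/2}+r_i^{(1-\beta)/2}\big).
\end{equation}
Discard the intervals with $r_i<1/\ell$. Summing \eqref{block}, this causes an error of norm $O(\ell^{-(1-\beta)/2})$. On each of the $O(\ell)$ other intervals, apply Lemma \ref{quad} to $\rho(t)dt$ with
\[
m_i=\Big\lceil\frac{K}{2\pi^2(1-\eta)}\Big(\frac12(\ln r_i)_++2\ln\ell\Big)\Big\rceil .
\]
By \eqref{block}, each of these errors has norm $O(\ell^{-2})$.

An atom of mass $p$ at $t$ corresponds to a component with $a=1/(1+t)$ and $w^2=pa^2$. We have therefore built a sum $Y_n$ with $\|g-f\|_n\to0$, and $d_n(Y_n,Z)\to0$ by Lemma \ref{tv}. Its number of components is at most
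\[
\frac{K}{2\pi^2(1-\eta)}\sum_{i\ge0}\Big(\ell-\frac{\kappa iK}2\Big)_++O(\ell\ln\ell)=\frac{N^*(n)}{1-\eta}+O(\ell\ln\ell).
\]
Letting $\eta\to0$ slowly with $n$ proves (i).

(ii) Let $Y$ satisfy the conclusion of Lemma \ref{gap}, and fix $2\eta\le s<s'\le2(1-6\eta)/\kappa$. As $\Omega$ decreases, every subinterval of $[s\ell,s'\ell]$ of length $2(1+\eta)\pi/\Omega(s'\ell)+\ell^{-2}$ contains some $u_j$ in its interior. Cut $[s,s']$ into small pieces and apply this to each piece. Passing to the limit in the Riemann sums gives, uniformly in $Y$,
\begin{equation}\label{count}
\frac{\#\{j:\ s<u_j/\ell<s'\}}{N^*(n)}\ \ge\ \frac{\kappa}{1+\eta}\int_s^{s'}\Big(1-5\eta-\frac{\kappa y}2\Big)dy-o(1).
\end{equation}
For the largest allowed interval and $\eta$ small enough, the right-hand side eventually exceeds $1-\delta$. So every sum of at most $(1-\delta)N^*(n)$ components has $\Prob(Y\in E_n)<n^{-\eta/3}$. The sets $E_n$ do not depend on $Y$, so the random case follows by conditioning.

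(iii) For each $\eta$, the probability $\Prob(Y_n\in E_n)\ge\Prob(Z\in E_n)-d_n(Y_n,Z)$ is eventually bounded away from $0$, so \eqref{count} holds. Moreover $|u_j+\ln(1-a_j)|\le\ln2$. Letting $\eta\to0$, the lower limit of the empirical mass of any open interval is at least its mass under the triangular law. This implies weak convergence.
\end{proof}

We now leave the isotropic model. Say that a centered stationary Gaussian field is \emph{ARMA of order $m$} if its spectral density is $A/B$, where $A\ge0$ and $B>0$ are even trigonometric polynomials of degree at most $m$ in each variable. For instance, take $N$ autoregressive fields whose polynomials $P_j$ are supported in $[-r,r]^2$ and do not vanish on the torus. Let their noises form an i.i.d.\ field of Gaussian vectors with any covariance matrix. Their sum is ARMA of order $2rN$, with $B=\prod_j|P_j|^2$.

\begin{theo}\label{th2}
Assume in addition that $0<\alpha<1$ and that $|\Phi(\theta)-\Phi(\frac14)|\le C(\frac14-\theta)^\gamma$ for some $\gamma>0$. Then there exist $c>0$ and Borel sets $E_n$ such that $\Prob(Z\in E_n)\to1$, while $\Prob(Y\in E_n)\to0$ uniformly over the Gaussian ARMA fields $Y$ of order at most $c(\ln n)^2$.
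\end{theo}

The proof is in the appendix. By Theorem \ref{th1}(i), the order $(\ln n)^2$ is attained.

\begin{rem}
The scheme of \cite{lav}, with i.i.d.\ coefficients and weights $N^{-1/2}$, is far from optimal. With Gaussian noises, Lemma \ref{gap} requires a coefficient with $1-a_j\le Cn^{-2(1-6\eta)/\kappa}$, whereas $\mu([1-h,1])\le Ch^{1+\alpha}$. Hence, for that scheme, $d_n\to1$ as soon as $N\le n^s$ with $s<2(1+\alpha)/\kappa$.
\end{rem}

\begin{rem}\label{rough}
Theorem \ref{th2} fails if $\Phi$ is only continuous at $\frac14$. Let $t_i=\exp(-i^{2/3})$ for $i\ge0$. Take $\mu([0,\frac12])=0$ and $\rho=c_0t_i^\alpha$ on $]t_{i+1},t_i]$, with $c_0$ a normalizing constant. As $t_{i+1}/t_i\to1$, this defines an admissible $\Phi$, and
\[
f=c_0\sum_{i\ge0}t_i^\alpha\Big(\frac1{x+t_{i+1}}-\frac1{x+t_i}\Big).
\]
Keeping the terms with $t_i\ge n^{-3}$ gives an ARMA field of order $O(\ell^{3/2})$. Its distance to $Z$ tends to $0$ by \eqref{block} and Lemma \ref{tv}. Yet, by Theorem \ref{th1}, sums \eqref{sum} still need $(1+o(1))N^*(n)$ components.
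\end{rem}

\begin{rem}
The lower bounds need some assumption on the noises beyond whiteness. Let $Y_n$ be as in Theorem \ref{th1}(i), with bounded spectral density $g$. With probability $1/n$, replace it by a Gaussian field with spectral density $n\|g\|_\infty-(n-1)g$. The result is a white noise in $L^2$ whose distance to $Z$ tends to $0$. We have not treated i.i.d.\ non-Gaussian noises.
\end{rem}

\appendix

\section{Proof of Lemma \ref{tv}}

Let $\Sigma_f$, $\Sigma_g$ be the covariance matrices on $\Lambda_n$, and let $(e_i)$ be the eigenvalues of $\Sigma_f^{-1}\Sigma_g-I$. If all $|e_i|\le\frac12$, the relative entropy $\frac12\sum(e_i-\ln(1+e_i))$ is at most $\frac12\sum e_i^2$. By Pinsker's inequality in this case, and trivially otherwise, $d_n(Y,Z)^2\le4\sum e_i^2$.

Let $\mathcal P\subset L^2(f)$ be the space of trigonometric polynomials with frequencies in $\Lambda_n$, with orthonormal basis $(p_i)$. The $e_i$ are the eigenvalues of the compression to $\mathcal P$ of the multiplication by $g/f-1$. By Bessel's inequality,
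\[
\sum_i e_i^2\le\Big\langle\frac{(g-f)^2}{f}\,Q\Big\rangle,\qquad Q(\lambda)=\sum_i|p_i(\lambda)|^2=\sup_{p\in\mathcal P\setminus\{0\}}\frac{|p(\lambda)|^2}{\langle|p|^2f\rangle}.
\]
Let $V$ have Fourier coefficients $(1-\mathrm{dist}(k,\Lambda_n)/n)_+$. These are $1/n$-Lipschitz and supported on $O(n^2)$ sites. As $4x=|e^{i\lambda_1}-1|^2+|e^{i\lambda_2}-1|^2$, Parseval's identity gives $\langle|V|^2\rangle\le Cn^2$ and $\langle|V|^2x\rangle\le C$. Since $x^\beta\le n^{-2\beta}(1+n^2x)$, it follows that $\langle|V|^2x^\beta\rangle\le Cn^{2-2\beta}$.

Every $p\in\mathcal P$ equals $V*p$. The Cauchy--Schwarz inequality, \eqref{fbounds} and the inequality $x(\lambda-\lambda')\le2x(\lambda)+2x(\lambda')$ yield
\[
Q\le|V|^2*f^{-1}\le Cn^2(x^\beta+n^{-2\beta}).
\]
We conclude by using $1/f\le Cx^\beta$ once more.

\section{Proof of Lemma \ref{test}}

We use the following inequality of \cite{cw}. If $W$ is a nonzero polynomial of degree at most $2$ in independent Gaussian variables, then
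\begin{equation}\label{cw}
\Prob(|W|\le s\|W\|_{L^2})\le C\sqrt s\qquad\text{for all }s>0,
\end{equation}
with an absolute constant $C$.

Let $\phi\in\mathcal F_n$ and $T=T_\phi$. Choose a smooth function $\chi$ of $x$ with $0\le\chi\le1$, equal to $1$ on $[n^{-\eta}T,n^\eta T]$ and to $0$ outside $[n^{-\eta}T/2,2n^\eta T]$. Its derivatives of order $p$ in $\lambda$ can be taken to be $O((n^\eta/T)^{p/2})=O(n^{(1-\eta)p})$. The Fourier coefficients of $\phi$ and $\chi$ are then $O((n^{1-\eta}/|k|)^p)$ for every $p$. So the partial Fourier sums $\phi_n$, $\chi_n$ over $|k|_\infty\le n/4$ differ from $\phi$, $\chi$ by negligible amounts in the uniform norm.

Let $\Lambda'$ be the set of sites $z$ such that $z+k\in\Lambda_n$ whenever $|k|_\infty\le n/4$. It has at least $n^2/4$ elements. Write $hY$ for the field obtained from $Y$ by the filter with transfer function $h$. The statistic
\[
S_\phi(Y)=\frac1{|\Lambda'|}\sum_{z\in\Lambda'}(\phi_nY)_z\,(\chi_nY)_z
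\]
depends only on the restriction of $Y$ to $\Lambda_n$. Put $\sigma_\phi=n^{-1+2\eta}T^{1/2-\beta}$, which is at least $n^{-2}$, and define $E_n$ by the conditions
\[
|Y_{1,1}|\le n^{1/4}\qquad\text{and}\qquad|S_\phi(Y)-\langle\phi f\rangle|\le n^\eta\sigma_\phi\quad\text{for all }\phi\in\mathcal F_n.
\]

Consider first $Z$. Replacing $\phi_n,\chi_n$ by $\phi,\chi$ changes $S_\phi(Z)$ by a negligible amount in $L^2$. The new variable has mean $\langle\phi f\rangle$. By the Gaussian fourth moment formula, Parseval's identity and \eqref{fbounds}, its variance is at most
\[
\frac{\langle\phi^4f^2\rangle^{1/2}\langle\chi^4f^2\rangle^{1/2}+\langle\phi^2f^2\rangle}{|\Lambda'|}\le\frac{2\langle\chi^4f^2\rangle}{|\Lambda'|}\le\frac{C\ell^2}{n^2}(n^{-\eta}T)^{-2\beta}\,n^\eta T\le C\sigma_\phi^2 .
\]
Chebyshev's inequality and a union bound give $\Prob(Z\notin E_n)=O(n^{-\eta})$.

Now suppose that $Y$ violates \eqref{close}. If $\langle g\rangle>n$, then $\Prob(|Y_{1,1}|\le n^{1/4})\le n^{-1/4}$. Otherwise, the mean $\langle\phi_n\chi_ng\rangle$ of $S_\phi(Y)$ differs negligibly from $\langle\phi g\rangle$. So for some $\phi$, the variable $S_\phi(Y)-\langle\phi f\rangle$ has $L^2$ norm at least $n^{2\eta}\sigma_\phi/2$, and \eqref{cw} gives $\Prob(Y\in E_n)\le Cn^{-\eta/2}$. In both cases $\Prob(Y\in E_n)<n^{-\eta/3}$ for large $n$.

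\section{Proof of Lemma \ref{quad}}

In this proof, constants may depend on $K$ but not on $x,T,\nu,m$. Write $t=T'e^v$ with $T'=Te^{-K/2}$ and $|v|\le K/2$, and set
\[
h(v)=\frac{(x+T')^2}{(x+T'e^v)^2}.
\]
On the strip $|\mathrm{Im}\,v|\le\pi-1/K$, the function $h$ is analytic and $|h(v)|\le Ce^{2|\mathrm{Re}\,v|}$.

We first approximate $h$ by a periodic function. Let $L=K+2\sqrt K$, $\omega=2\pi^2m/K^2$, and
\[
W(v)=\sqrt{\omega/\pi}\int_{-L/2}^{L/2}e^{-\omega(v-s)^2}ds,\qquad H(v)=\sum_{j\in\Zset}h(v+jL)W(v+jL).
\]
For real $v,y$ we have
\[
\sum_jW(v+jL)=1,\qquad 0\le W(v)\le e^{-\omega(|v|-L/2)_+^2},\qquad|W(v+iy)|\le e^{\omega y^2}W(v).
\]
If $|v|\le K/2$ and $j\ne0$, then $|v+jL|-L/2\ge\sqrt K+(|j|-1)L$. Since $\omega L^2\ge2\pi^2$, this gives
\[
|H-h|\le Ce^{-\omega K}=Ce^{-2\pi^2m/K}\qquad\text{on }[-K/2,K/2].
\]
Moreover $H$ is $L$-periodic, analytic on the strip, and bounded there by $Ce^{\omega\pi^2}$. Truncating its Fourier series at degree $m-1$ causes, on the real line, an error at most
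\[
C\exp\Big(\omega\pi^2-\frac{2\pi m}L\Big(\pi-\frac1K\Big)\Big)=C\exp\Big(-\frac{2\pi^2m}K\Big(\frac{K-1/\pi}{L}-\frac{\pi^2}K\Big)\Big).
\]
Take $K$ large enough. Then, on $[-K/2,K/2]$, $h$ is within $Ce^{-2\pi^2(1-\eta)m/K}$ of an $L$-periodic trigonometric polynomial of degree at most $m-1$.

In the variable $y=\tan(\pi v/L)$, which ranges over a compact interval, such a polynomial has the form $p(y)(1+y^2)^{1-m}$ with $\deg p\le2m-2$. Apply Gaussian quadrature in $y$ to the measure $(1+y^2)^{1-m}\nu$, and multiply the result by $(1+y^2)^{m-1}$. We obtain a positive measure $\nu_m$ on at most $m$ points, independent of $x$, which integrates all these trigonometric polynomials as $\nu$ does. In particular it has mass $\nu(I)$. Hence $|\int h\,d(\nu-\nu_m)|\le C\nu(I)e^{-2\pi^2(1-\eta)m/K}$, which proves the lemma.

\section{Proof of Lemma \ref{gap}}

Let $u\in\mathcal U_n$, $T=e^{-u}$, $\Omega=\Omega(u)$ and $b=(1+\eta)\pi$. Then $\eta\ell\le\pi\Omega\le\ell$ and $n^{-2+12\eta}\le T\le n^{-2\eta}$. All estimates below are uniform in $u$. We construct a linear functional which is positive on $f$, but nonpositive up to a negligible error on every component outside the gap.

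\emph{Step 1: a function that is positive only in the gap.} We use a perturbation of the classical band-limited extremal function of \cite{logan}. Let
\[
G(y)=\frac{\cos(y/2)}{\pi^2-y^2}=\frac1{2\pi}\int_{-1/2}^{1/2}\cos(\pi\xi)e^{iy\xi}d\xi,\qquad\psi_0(y)=(b^2-y^2)G(y)^2 .
\]
The function $\psi_0$ is entire and integrable on $\Rset$, and $|\psi_0(y)|\le Ce^{|\mathrm{Im}\,y|}$. Plancherel's identity gives $\int y^2G^2=\pi^2\int G^2$, so that $\int\psi_0=(b^2-\pi^2)\int G^2>0$. Put $\psi(v)=\psi_0(\Omega v)e^{-v^2}$. Then $\psi(v)\le0$ for real $v$ with $|v|\ge b/\Omega$.

\emph{Step 2: deconvolution.} Define
\[
\tau(v)=\frac1{2\pi}\int_{-\pi}^\pi\psi(v+iy)e^{iy}dy.
\]
This entire function is real on $\Rset$, and
\begin{equation}\label{tau}
|\tau(v+iy)|\le Ce^{\pi\Omega}e^{-v^2}\qquad(v\in\Rset,\ |y|\le1/\Omega).
\end{equation}
Shifting the line of integration gives, for all complex $s$,
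\begin{equation}\label{mellin}
\int\tau(v)e^{sv}dv=\frac{\sin\pi(s-1)}{\pi(s-1)}\int\psi(v)e^{sv}dv.
\end{equation}
The Fourier transform of $1/(4\cosh^2(v/2))$ is $\pi\xi/\sinh(\pi\xi)$. By \eqref{mellin} with $s=1+i\xi$, the convolution of this function with $e^v\tau(v)$ is $e^v\psi(v)$. Equivalently,
\begin{equation}\label{invert}
\int\tau(v)\frac{e^{2v}}{(e^v+e^{v'})^2}\,dv=\psi(v')\qquad(v'\in\Rset).
\end{equation}

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a function $h$ of $x$, set
\[
J(h)=\int\tau(v)\,\chi_0(v\ell^{-2/3})\,x^2h(x)\,dv,\qquad x=Te^v.
\]
By \eqref{tau}, $\int_{|v|\ge\ell^{2/3}}|\tau(v)|e^{sv}dv$ is negligible for each fixed real $s$.

If $a\ge\frac12$ and $t=(1-a)/a$, then $x^2k_a(x)=a^{-2}x^2/(x+t)^2\le4$. So \eqref{invert} gives, uniformly in $a$,
\begin{equation}\label{Jk}
J(k_a)=a^{-2}\psi(\ln(t/T))+\text{negligible}.
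\end{equation}
If $-1<a<\frac12$, then $J(k_a)$ is uniformly negligible. Indeed, $x\le n^{-\eta}$ on the range of integration, and for any fixed $p$, $k_a(x)$ is there a polynomial of degree less than $p$ with bounded coefficients, plus $O(x^p)$. The polynomial contributes negligibly because \eqref{mellin} vanishes at $s=2,3,\dots$. The remainder contributes $O(n^{1-\eta p})$.

Integrate these estimates against $\mu$ and substitute $t=Te^{y/\Omega}$. Up to a negligible term,
\[
J(f)=\frac{T^{\alpha+1}}\Omega\int\psi_0(y)\,e^{-y^2/\Omega^2+(\alpha+1)y/\Omega}\,\frac{\rho(t)}{t^\alpha}\,\mathbf 1_{t\le1}\,dy .
\]
As $T\to0$ and $\Omega\to\infty$, the integral tends to $c_0\int\psi_0>0$ by dominated convergence. Thus, for large $n$,
\begin{equation}\label{Jf}
J(f)\ge cT^{\alpha+1}/\ell .
\end{equation}

\emph{Step 3: the test.} With $v=\ln(x(\lambda)/T)$, define on $[-\pi,\pi]^2$
\[
\phi_u(\lambda)=C_0^{-1}e^{-\pi\Omega}\,e^v\tau(v)\,\chi_0(v\ell^{-2/3})\cos(\lambda_1/2)\cos(\lambda_2/2).
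\]
By \eqref{tau}, $|\phi_u|\le1$ for a suitable constant $C_0$. By \eqref{tau} and Cauchy's estimates, the $p$th derivative of $e^{-\pi\Omega}e^v\tau(v)$ is $O(\ell^p)$. The derivatives of order $p\ge1$ of $\ln x(\lambda)$ are $O(x^{-p/2})$, and $x=Tn^{o(1)}\ge n^{-2+10\eta}$ on the support of $\phi_u$. Hence the $O(\ell^3)$ functions $\phi_u$, $u\in\mathcal U_n$, satisfy the assumptions of Lemma \ref{test}. Let $E_n$ be the sets it provides.

Using polar coordinates for $(\sin(\lambda_1/2),\sin(\lambda_2/2))$, we find for any function $h$ of $x$
\[
\langle\phi_uh\rangle=\frac{e^{-\pi\Omega}}{\pi C_0T}\,J(h).
\]
Let $Y$ be a sum with $\Prob(Y\in E_n)\ge n^{-\eta/3}$. Then \eqref{close} holds, and in particular $\sum w_j^2\le n$. Suppose that $|u_j-u|\ge b/\Omega$ for all the components with $a_j\ge\frac12$. For these, the main term in \eqref{Jk} is $a_j^{-2}\psi(u-u_j)\le0$. Therefore $J(g)=\sum w_j^2J(k_{a_j})$ is bounded above by a negligible quantity. By \eqref{Jf} and the identity $\alpha-\kappa/2=1/2-\beta$,
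\[
\langle\phi_u(f-g)\rangle\ge\frac c\ell\,e^{-\pi\Omega}T^\alpha=\frac c\ell\,n^{-1+5\eta}\,T^{1/2-\beta}.
\]
For large $n$, this contradicts \eqref{close}.

\section{Proof of Theorem \ref{th2}}

Here $\beta=1-\alpha\in\,]0,1[$, and we may assume $\gamma<\beta$. Then $\rho(t)=c_0t^\alpha(1+O(t^\gamma))$, and \eqref{f} gives $f=c_1x^{-\beta}(1+O(x^\gamma))$ with $c_1>0$. Put
\[
q=\lfloor\gamma\ell/3000\rfloor,\qquad\delta=e^{-60q},\qquad D=[1,e^{2q}]\times[\tfrac14,\tfrac12].
\]
We use the coordinates $y=nx(\lambda)$ and $w=n\sin^2(\lambda_2/2)$, for which $dy\,dw=\frac14n^2|\sin\lambda_1\sin\lambda_2|\,d\lambda$ in each quadrant. Near $D$,
\begin{equation}\label{power}
f/(c_1n^\beta)=y^{-\beta}+O(n^{-\gamma}).
\end{equation}

\emph{Step 1: local averages.} Fix a smooth probability density $\varphi$ supported in the unit disc. For $z\in D\cap\delta\Zset^2$, let
\[
\phi_z(\lambda)=n^{19/20}\,\varphi\Big(\frac{(y,w)-z}\delta\Big)\,|\sin\lambda_1\sin\lambda_2| .
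\]
There are $O(e^{122q})$ such functions. On their supports, the sines do not vanish and $|\sin\lambda_1\sin\lambda_2|\le2x\le Ce^{2q}/n$. So they are smooth, bounded by $1$ for large $n$, and their derivatives of order $p$ are $O((n^{1/2}e^q/\delta)^p)$. Lemma \ref{test} applies with $\eta=\frac1{20}$ and $T=1/n$, and gives sets $E_n$. It suffices to obtain a contradiction, for large $n$, from an ARMA field of order $m<q^2/4$ with $\Prob(Y\in E_n)\ge n^{-1/60}$.

Let $g$ be its spectral density, and set
\[
H=\frac{g(\lambda_1,\lambda_2)+g(-\lambda_1,\lambda_2)}{2c_1n^\beta}\ge0 .
\]
This is a ratio of polynomials in $\cos\lambda_1,\cos\lambda_2$, hence in $(y,w)$, of total degree at most $4m$. Its denominator is positive near $D$. Let $\bar H_z$ be the average of $H$ under the density $\delta^{-2}\varphi(((y,w)-z)/\delta)$. Changing variables gives
\[
\langle\phi_zg\rangle=4\pi^{-2}c_1\delta^2n^{\beta-21/20}\bar H_z,
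\]
and likewise for $f$. By \eqref{close} and \eqref{power}, writing $z=(z_1,z_2)$,
\begin{equation}\label{avg}
|\bar H_z-z_1^{-\beta}|\le C(\delta^{-2}n^{-1/4}+n^{-\gamma}+\delta)\le e^{-50q}.
\end{equation}

\emph{Step 2: pointwise values.} We claim that, outside a subset of $D$ of area at most $e^{-7q}$,
\begin{equation}\label{point}
|H(y,w)-y^{-\beta}|\le3e^{-50q}.
\end{equation}
If $H$ is constant, this follows directly from \eqref{avg}. Otherwise, each level set $\{H=je^{-50q}\}$, for integers $0\le j\le2e^{50q}$, lies in the zero set of a nonzero polynomial of degree at most $q^2$. By \cite{wongkew}, the points of a unit square within distance $r\le1$ of the zero set of a nonzero polynomial of degree $d$ occupy an area at most $C(dr+d^2r^2)$. So the points of $D$ within $3\delta$ of one of these level sets occupy an area at most $Ce^{52q}q^2\delta\le e^{-7q}$.

Around any other point of $D$, the disc of radius $3\delta$ contains the support of one of the averages $\bar H_z$, and $\bar H_z\le1+e^{-50q}$. By continuity, $H$ stays between two consecutive levels on this disc. Together with \eqref{avg}, this proves \eqref{point}.

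\emph{Step 3: a rank bound.} By Fubini's theorem, there is $w$ for which \eqref{point} fails only on a set of $y$ of length at most $4e^{-7q}$. We can then choose $s\in[1,2]$ such that \eqref{point} holds at all the points
\[
y_i=se^{i/q},\qquad y_i'=y_i\exp(e^{-25q}),\qquad1\le i\le q^2,
\]
because the excluded values of $s$ have measure at most $8q^2e^{-7q}<1$. Let $R(y)=H(y,w)$, and consider the normalized Loewner matrix (see \citealp{aa})
\[
M_{ij}=(y_iy_j')^{(1+\beta)/2}\,\frac{R(y_j')-R(y_i)}{y_i-y_j'},\qquad1\le i,j\le q^2 .
\]
After multiplication by the denominators of $R(y_i)$ and $R(y'_j)$, the divided difference is a polynomial of degree less than $4m$ in $y_i$. Thus $M$ has rank at most $4m<q^2$.

With $y^{-\beta}$ in place of $R$, the entry would be $S(\ln(y_i/y_j'))$, where $S(v)=\sinh(\beta v/2)/\sinh(v/2)$. The function $S$ is Lipschitz, and $|\ln(y_i/y_j')|\ge e^{-25q}$. So \eqref{point} gives
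\[
M_{ij}=S\big((i-j)/q\big)+O(e^{-23q}).
\]
The Fourier transform of $S$ is
\[
\hat S(\xi)=\frac{2\pi\sin(\pi\beta)}{\cosh(2\pi\xi)+\cos(\pi\beta)}>0 .
\]
By Poisson summation, the symmetric Toeplitz matrix $\big(S((i-j)/q)\big)$ has symbol $q\sum_{k\in\Zset}\hat S(q(\xi+2\pi k))$. Its eigenvalues are therefore at least $q\hat S(\pi q)\ge ce^{-2\pi^2q}$. The matrix $M$ differs from it by $O(q^2e^{-23q})$ in operator norm, and $2\pi^2<23$. Hence $M$ is invertible for large $n$, which is a contradiction.

\end{document}
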